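# Finding Nearly Smallest Representative Systems for Discrete Multicriteria Optimization Problems by Box Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a discrete optimization problem with a fixed number $Q$ of criteria taking values in $\{0,\dots,M\}$. A representative system must dominate every outcome up to a prescribed additive or relative tolerance. Let $N^*$ be the smallest cardinality of such a system.

We give a box algorithm that meets the prescribed tolerance with at most $(\lfloor Q/2\rfloor+1)N^*$ points, all nondominated. It requires exact solutions of $\varepsilon$-constraint problems and of explicit set covering problems. Their number, and the size of the covering problems, are polynomial in $N^*$ and $\log M$. For even $Q$, a second version attains the factor $Q/2$. Its number of subproblems is still polylogarithmic in $M$, but our bound is not polynomial in $N^*$.

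For $Q\ge4$, every algorithm that sees the outcomes only through single-criterion subproblems and guarantees a factor below $\lfloor Q/2\rfloor$ needs $\Omega(M)$ subproblems, even for bounded $N^*$. For 0–1 linear programs, achieving such a factor is $\Sigma_2^p$-hard. For $Q=3$ both statements hold for factors below $4/3$.

**Keywords:** Multiple objective optimization; representative system; box algorithm; minimum cardinality; $\varepsilon$-constraint method; lower bounds.

## 1 Introduction

We study the discrete multicriteria optimization problem

$$\min\ f(x)=(f_1(x),\dots,f_Q(x))\quad\text{s.t. } x\in\mathcal X ,$$

where $\mathcal X\neq\emptyset$ and the outcome set $\mathcal Y:=f(\mathcal X)$ lies in a known *starting box* $\mathcal Z:=\{0,\dots,M\}^Q$, $M\ge2$. The number $Q\ge2$ is fixed, and constants in $\mathcal O$-terms may depend on it. We write $y\leqq y'$ if $y_i\le y'_i$ for all $i$. The minimal elements of $\mathcal Y$ in this order form the *nondominated set* $\mathcal Y_N$. Further, $[n]:=\{1,\dots,n\}$.

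Since $\mathcal Y_N$ is often too large to compute or inspect, one replaces it by a subset $Rep\subseteq\mathcal Y$. Following Sayın [18], Hamacher, Pedersen and Ruzika [9] judge such a system by its cardinality, accuracy, error and cluster density. For $Q=2$, their box algorithm halves rectangles by means of lexicographic $\varepsilon$-constraint problems. It encloses $\mathcal Y_N$ in $\mathcal O(A/\Delta)$ boxes of area at most $\Delta$, where $A$ is the initial area. They ask for an extension to more criteria.

A bound of this kind does not say whether the instance could have been represented by far fewer points. We therefore ask the following question. *For a prescribed accuracy, how close to the smallest representative system can one get with few subproblems?*

We measure accuracy by approximate dominance, one of the measures discussed in [9, Section 4]. Let $\psi_1,\dots,\psi_Q$ be nondecreasing, polynomial-time computable maps of the nonnegative integers to themselves with $\psi_i(s)\ge s$. Put $\psi(z):=(\psi_i(z_i))_i$. A point $r$ *represents* $z$ if $r\leqq\psi(z)$. The main examples are the *additive* accuracy $\psi_i(s)=s+\Delta$ and the *relative* accuracy $\psi_i(s)=\lfloor(1+\delta)s\rfloor$.

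A set represents $z$ if one of its points does, and otherwise it *misses* $z$. A *representation* is a subset of $\mathcal Y$ that represents every point of $\mathcal Y$, or equivalently of $\mathcal Y_N$. The smallest cardinality of a representation is denoted by $N^*$.

For $Q=2$, a greedy method with exact subproblems finds a smallest representation [8]. For $Q=3$ the task is NP-hard even if $\mathcal Y$ is listed explicitly [14]. Vassilvitskii and Yannakakis [20] showed that for three criteria no generic polynomial algorithm with approximately solved subproblems achieves a constant factor, unless the accuracy is weakened. Herzel et al. [10] obtained a similar result for representations that are exact in one criterion. If the relative tolerance $\delta$ is replaced by some $\delta'>\delta$, Diakonikolas and Yannakakis [8] find $\mathcal O(N^*)$ points for $Q=3$ and $\mathcal O(N^*\log N^*)$ points in general.

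With exact subproblems one can enumerate $\mathcal Y_N$ [5, 12] and select points afterwards, but $|\mathcal Y_N|$ is not bounded in terms of $N^*$. Box methods for three or more criteria [6, 15] avoid the enumeration and control the accuracy. To our knowledge, no method for $Q\ge3$ was known that keeps the prescribed accuracy and guarantees a constant factor with a number of subproblems polynomial in $N^*$ and $\log M$.

We show that the attainable factor is about $Q/2$.

1. The factor $\lfloor Q/2\rfloor+1$ is attained with $\mathcal O\big(((N^*)^{\lfloor Q/2\rfloor+1}\log M)^{Q-1}\big)$ $\varepsilon$-constraint problems (Theorem 3.1).
2. For even $Q$, the factor $Q/2$ is attained with $\Gamma(N^*)(\log M)^{Q-1}$ such problems, for a function $\Gamma$ depending only on $Q$ (Theorem 3.2).
3. Every factor below $\lfloor Q/2\rfloor$ for $Q\ge4$, or below $4/3$ for $Q=3$, requires $\Omega(M)$ scalarized subproblems of any kind, even for bounded $N^*$. This holds for additive and for relative accuracy (Theorem 4.1). For 0–1 linear programs such factors are $\Sigma_2^p$-hard (Theorem 4.2).

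The algorithms in 1 and 2 solve their $\varepsilon$-constraint problems exactly, as in [9]. They also solve explicit set covering problems exactly, which is NP-hard in general. For $Q=3$ the covering problems can be handled in polynomial time at the price of a factor $2+\gamma$, for any fixed $\gamma>0$ (Corollary 3.1).

Several ingredients have predecessors. The halving step is taken from [9]. Related refinement schemes occur in the learning of unions of boxes [2] and in dynamic discretization [1]. The random choice in Proposition 3.4 is in the spirit of Clarkson [4]. Proposition 4.1 extends the random construction of Chen, Pach, Szegedy and Tardos [3], see also [17]. Our hard instances are related to the failure of Helly-type theorems for piercing boxes [7], and their analysis uses a standard greedy argument on words containing all permutations (cf. [13]).

Section 2 derives a lower bound on $N^*$ from a grid of $\varepsilon$-constraint problems. Section 3 presents the two versions of the algorithm, and Section 4 proves the impossibility results. Section 5 returns to the four quality attributes, and Section 6 lists open questions.

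## 2 The lexicographic $\varepsilon$-constraint method on a grid

For $\varepsilon\in\mathbb Z^{Q-1}$ consider

$$\operatorname{lex\,min}\ (f_Q(x),f_1(x),\dots,f_{Q-1}(x))\quad\text{s.t. } f_i(x)\le\varepsilon_i\ \ (i<Q),\quad x\in\mathcal X. \tag{$P_\varepsilon$}$$

If $P_\varepsilon$ is feasible, let $y(\varepsilon)\in\mathcal Y$ be its optimal outcome. This point is nondominated, because a dominating outcome would be feasible and lexicographically smaller.

With $r\in\mathcal Y$ we associate the box

$$B(r):=\{z\in\mathcal Z:\theta(r)\leqq z\},\qquad \theta_i(r):=\min\{s\ge0:r_i\le\psi_i(s)\}.$$

It consists of the points of $\mathcal Z$ that $r$ represents. We call the numbers $\theta_i(r)$ the *thresholds* of $r$.

A *grid* is a product $G=G_1\times\dots\times G_{Q-1}$ with $M\in G_i\subseteq\{0,\dots,M\}$. For $g\in G$ write $\psi(g):=(\psi_i(g_i))_{i<Q}$. Two subproblems per grid point yield the *demands* and the *candidates*

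$$D(G):=\{(g,y_Q(g)):g\in G,\ P_g\text{ feasible}\},\qquad C(G):=\{y(\psi(g)):g\in G,\ P_{\psi(g)}\text{ feasible}\}.$$

Candidates are nondominated. Demands need not be outcomes, but $y(g)\leqq(g,y_Q(g))$, so every representation represents $D(G)$. The converse can fail only in the following way.

**Proposition 2.1** *Let $R\subseteq\mathcal Y$ represent $D(G)$ and miss $y\in\mathcal Y$. For $i<Q$ let $g_i$ be the smallest element of $G_i$ with $g_i\ge y_i$. Then $y_i<\theta_i(r)\le g_i$ for some $r\in R$ and $i<Q$.*

**Proof:** The outcome $y$ is feasible for $P_g$, so $y_Q(g)\le y_Q$. Some $r\in R$ satisfies $\theta(r)\leqq(g,y_Q(g))$. In particular $\theta_Q(r)\le y_Q$. As $r$ does not represent $y$, we have $\theta_i(r)>y_i$ for some $i<Q$. $\square$

Covering the demands by candidates is an explicit set covering problem. Its optimal value is a lower bound on $N^*$.

**Theorem 2.1** *For every grid $G$, some subset of $C(G)$ with at most $N^*$ points represents $D(G)$.*

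**Proof:** Let $r$ belong to a smallest representation. For $i<Q$ let $g_i$ be the smallest element of $G_i$ with $g_i\ge\theta_i(r)$. Then $r$ is feasible for $P_{\psi(g)}$, so the candidate $c:=y(\psi(g))$ satisfies $c_Q\le r_Q$.

Suppose that $r$ represents a demand $d$. For $i<Q$ we have $d_i\in G_i$ and $d_i\ge\theta_i(r)$. Hence $d_i\ge g_i$ and $c_i\le\psi_i(g_i)\le\psi_i(d_i)$. Also $c_Q\le r_Q\le\psi_Q(d_Q)$. Thus $c$ represents $d$, and we may replace each $r$ by its candidate $c$. $\square$

## 3 Two versions of the box algorithm

The algorithm repeatedly solves the covering problem and refines the grid at the thresholds of the solution. It does not wait for one of these solutions to be a representation. Instead, it assembles a representation from several of them.

### 3.1 Initialization and update

We start with $G_i=\{M\}$ for all $i<Q$. The *cells* of $G_i$ are the sets $\{a+1,\dots,b\}$, where $a<b$ are consecutive in $G_i\cup\{-1\}$. To *halve* a cell with at least two elements means to add $\lfloor(a+b)/2\rfloor$ to $G_i$. The two versions differ only in which subsets of $R_1\cup\dots\cup R_{t-1}$ are *admissible* in Step 4.

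**Algorithm 1** Box algorithm.

*Input:* A discrete multicriteria problem, $M$ and $\psi$.
*Output:* A representation $Rep\subseteq\mathcal Y_N$.

1. $G_i\leftarrow\{M\}$ for $i<Q$.
2. **For** $t=1,2,\dots$ perform Steps 3–7 (*round* $t$).
3. Compute $D(G)$ and $C(G)$, solving only subproblems not solved before.
4. **If** an admissible set represents $D(G)$, **return** it as $Rep$.
5. Let $R_t$ be a smallest subset of $C(G)$ that represents $D(G)$.
6. For each $i<Q$, halve once every cell of $G_i$ that has at least two elements and contains a threshold $\theta_i(r)$, $r\in R_t$.
7. For each $i<Q$ and $r\in R_t$ with $\theta_i(r)\ge1$, add $\theta_i(r)-1$ to $G_i$.

By Theorem 2.1, $1\le|R_t|\le N^*$. Round $t$ adds at most $2|R_t|$ values to each $G_i$. Put $\lambda:=\lceil\log_2(M+1)\rceil$.

**Proposition 3.1** *However many rounds are performed, each $y\in\mathcal Y$ is missed by at most $(Q-1)\lambda$ of the sets $R_t$.*

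**Proof:** Suppose that $R_t$ misses $y$. By Proposition 2.1, for some $i<Q$ the cell of $y_i$ contains a threshold $\theta_i(r)\ne y_i$ with $r\in R_t$. This cell is halved in round $t$. The cell of $y_i$ initially has $M+1$ elements, so it can be halved at most $\lambda$ times. $\square$

**Proposition 3.2** *In round $t$, a subset of $R_1\cup\dots\cup R_{t-1}$ represents $D(G)$ if and only if it is a representation.*

**Proof:** Suppose that the subset represents $D(G)$ and misses $y\in\mathcal Y$. Proposition 2.1 gives $y_i\le\theta_i(r)-1<g_i$ for one of its points $r$. But $\theta_i(r)-1\in G_i$ by Step 7, which contradicts the choice of $g_i$. The converse was noted in Section 2. $\square$

Every returned set is therefore a representation consisting of nondominated points. It remains to bound the number of rounds.

### 3.2 The union version

Let $m:=\lfloor Q/2\rfloor+1$. In the *union version*, a set is admissible if it is the union of at most $m$ of the sets $R_1,\dots,R_{t-1}$.

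For $R\subseteq\mathcal Y$, the points of $\mathcal Z$ missed by $R$ form a downward closed set. Let $U(R)$ be the set of its maximal elements. A missed point $u$ is maximal if and only if $R$ represents $u+e^i$ for every $i$ with $u_i<M$, where $e^i$ is the $i$-th unit vector.

After a shift by $(1,\dots,1)$, the elements of $U(R)$ are local upper bounds of $\theta(R)$, that is, apexes of maximal empty orthants. A set of $n$ points in $\mathbb R^Q$ has $\mathcal O(n^{\lfloor Q/2\rfloor})$ of these, see [11] and [12, Section 5.1]. Breaking ties by a small perturbation does not decrease their number. Hence

$$|U(R)|=\mathcal O(|R|^{\lfloor Q/2\rfloor}).\tag{1}$$

For each $u\in U(R)$ and $i\in[Q]$, fix a minimizer $w(u,i)$ of $y_i$ over $\{y\in\mathcal Y:y\leqq u\}$, provided this set is nonempty. These points form the set $W(R)$ of *witnesses*, and $|W(R)|\le Q|U(R)|$. Witnesses are used only in the analysis.

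**Proposition 3.3** *Let $P_1,\dots,P_m\subseteq\mathcal Y$. If each $P_l$ represents $W\big(\bigcup_{l'\ne l}P_{l'}\big)$, then $P:=P_1\cup\dots\cup P_m$ is a representation.*

**Proof:** Suppose that $P$ misses $y\in\mathcal Y$, and choose $u\in U(P)$ with $y\leqq u$. Assign each coordinate $i$ with $u_i<M$ to an index $l$ for which $P_l$ represents $u+e^i$. Since $2m>Q$, some index $l$ receives at most one coordinate. Call this coordinate $i$, and choose $i$ arbitrarily if $l$ receives none.

Let $P':=\bigcup_{l'\ne l}P_{l'}$. Increase the $i$-th coordinate of $u$ as far as possible within the points of $\mathcal Z$ missed by $P'$, and call the result $v$. For $i'\neq i$ with $v_{i'}<M$, the set $P'$ represents $u+e^{i'}$, and hence $v+e^{i'}$. So $v\in U(P')$.

Because $y\leqq v$, the witness $w:=w(v,i)$ exists, and $w_i\le y_i\le u_i$. For $i'\ne i$ we have $w_{i'}\le v_{i'}=u_{i'}$. Thus $w\leqq u$, and $P_l$ misses $w\in W(P')$. This contradicts the assumption. $\square$

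**Proposition 3.4** *There is a constant $c_Q$ with the following property. Let $s\ge m$, and suppose that $T>c_Q\,s^m k^{\lfloor Q/2\rfloor}\lambda$ rounds have been completed, with $|R_t|\le k$ in each. Then there are $t_1,\dots,t_s\in[T]$ such that $\bigcup_{l\in J}R_{t_l}$ is a representation for every $J\subseteq[s]$ with $|J|=m$.*

**Proof:** Draw $t_1,\dots,t_s$ independently and uniformly from $[T]$. Fix $J$ and $l\in J$, and condition on all draws except $t_l$. By (1), the set $\bigcup_{l'\in J\setminus\{l\}}R_{t_{l'}}$ has $\mathcal O(k^{\lfloor Q/2\rfloor})$ witnesses. They belong to $\mathcal Y$. By Proposition 3.1, the probability that $R_{t_l}$ misses one of them is $\mathcal O(k^{\lfloor Q/2\rfloor}\lambda/T)$.

There are at most $s^m$ pairs $(J,l)$. For suitable $c_Q$, with positive probability none of these events occurs. Proposition 3.3 then applies to every $J$. $\square$

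**Theorem 3.1** *The union version returns a representation $Rep\subseteq\mathcal Y_N$ with*

$$|Rep|\le(\lfloor Q/2\rfloor+1)\,N^*.$$

*It performs $\mathcal O((N^*)^{\lfloor Q/2\rfloor}\log M)$ rounds, each with at most one exactly solved covering problem, and solves*

$$\mathcal O\Big(\big((N^*)^{\lfloor Q/2\rfloor+1}\log M\big)^{Q-1}\Big)$$

*lexicographic $\varepsilon$-constraint problems. The numbers of demands and candidates obey the same bound. The value $N^*$ need not be known.*

**Proof:** Let $k$ be an upper bound on all $|R_t|$. We may take $k=N^*$. Every admissible set has at most $mk$ points.

Let $T=\mathcal O(k^{\lfloor Q/2\rfloor}\lambda)$ be the smallest integer satisfying the inequality of Proposition 3.4 for $s=m$. If round $T+1$ is reached, some admissible set is a representation, and the algorithm stops by Proposition 3.2. The grids are nested, and the last one has at most $(1+2kT)^{Q-1}$ points. Each grid point accounts for two subproblems. $\square$

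Apart from the $\varepsilon$-constraint problems and Step 5, the running time is polynomial in $N^*$ and $\log M$. The proof uses the optimality of $R_t$ only through the bound $k$. If Step 5 is solved within a factor $\alpha$, the theorem therefore holds with $\alpha N^*$ in place of $N^*$.

**Corollary 3.1** *Let $Q=3$ and fix $\gamma>0$. A representation by at most $(2+\gamma)N^*$ nondominated points can be computed with $\mathcal O((N^*)^4\log^2M)$ exactly solved $\varepsilon$-constraint problems and additional time polynomial in $N^*$ and $\log M$.*

**Proof:** In each coordinate, replace the thresholds of the candidates and the entries of the demands by their ranks among all these values. A candidate $c$ represents a demand $d$ if and only if $\sum_{i=1}^3 4^{-d_i}\,4^{\theta_i(c)}\le7/2$. Step 5 thus asks for the fewest points $(4^{\theta_i(c)})_{i=1}^3$ hitting a family of half-spaces in $\mathbb R^3$. This problem has a polynomial-time approximation scheme [16]. Use it with $\alpha=1+\gamma/2$. $\square$

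### 3.3 The mixing version

Let $Q=2j$ be even. In the *mixing version*, a subset of $R_1\cup\dots\cup R_{t-1}$ is admissible if it has at most $j\cdot\max_{t'<t}|R_{t'}|$ points. No set is admissible for $t=1$. Step 4 is now a further explicit covering problem.

Taking individual points from different rounds saves one of the $j+1$ sets needed above.

**Proposition 3.5** *Let $Q=2j$, and let $s$ be sufficiently large in terms of $j$ and $k$. Let $P_1,\dots,P_s\subseteq\mathcal Y$ be nonempty sets of at most $k$ points, such that each $y\in\mathcal Y$ is missed by at most $j$ of them. Then their union contains a representation with at most $jk$ points.*

**Proof:** Put $w:=(j+2)k+j+1$ and $n:=(2w+1)j+2$. List $P_t$ as $r(1,t),\dots,r(k,t)$, with repetitions if necessary, and write $\theta_i(a,t):=\theta_i(r(a,t))$.

Colour each pair $t<t'$ by the results ($<$, $=$ or $>$) of comparing $\theta_i(a,t)$ with $\theta_i(b,t')$ for all $i,a,b$. By Ramsey's theorem we can keep $n$ of the sets, renumbered $1,\dots,n$, so that all pairs have the same colour. In particular, each sequence $\theta_i(a,\cdot)$ is strictly increasing, strictly decreasing or constant.

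Permute the labels $a$, simultaneously for all $t$, so that $\theta_1(1,2)\le\dots\le\theta_1(k,2)$. Define

$$d_a:=\begin{cases}-(j+2)a&\text{if }\theta_1(a,\cdot)\text{ is strictly increasing},\\ \phantom{-}(j+2)a&\text{otherwise.}\end{cases}$$

Split $\{2,\dots,n-1\}$ into consecutive *blocks* $J_1,\dots,J_j$ of $2w+1$ integers, with midpoints $c_1,\dots,c_j$. All indices $c_l+d_a$ lie after the first $j+1$ and before the last $j+1$ elements of $J_l$. We claim that

$$\{r(a,c_l+d_a):a\in[k],\ l\in[j]\}$$

is a representation. Suppose that it misses $y\in\mathcal Y$. By monotonicity, each set $I_a:=\{t:r(a,t)\text{ represents }y\}$ is an interval, possibly empty. It contains none of the indices $c_l+d_a$.

Let $t$ and $t+1$ lie in one block. We say that $\theta_i(a,\cdot)$ *crosses upward at $t$* if $\theta_i(a,t)\le y_i<\theta_i(a,t+1)$. It *crosses downward at $t$* if $\theta_i(a,t)>y_i\ge\theta_i(a,t+1)$.

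$(*)$ *Two crossings in the same coordinate have the same direction, and their positions differ by at most one. In particular, they lie in the same block.*

Indeed, if $\theta_i(a,\cdot)$ crosses upward and $\theta_i(b,\cdot)$ downward, then $\theta_i(a,1)\le y_i<\theta_i(b,2)$ and $\theta_i(a,n-1)>y_i\ge\theta_i(b,n)$. The pairs $(1,2)$ and $(n-1,n)$ would have different colours. If the two sequences cross in the same direction at $t$ and $t'\ge t+2$, the pairs $(t,t'+1)$ and $(t+1,t')$ would have different colours. This proves $(*)$.

Consider a block $J_l$. One of its first $j+1$ elements, say $t_a$, lies in some $I_a$. The right endpoint $p$ of $I_a$ satisfies $p<c_l+d_a$, so some $\theta_i(a,\cdot)$ crosses upward at $p$. Likewise, one of the last $j+1$ elements, say $t_b$, lies in some $I_b$. The left endpoint $q$ of $I_b$ satisfies $q>c_l+d_b$, and some $\theta_{i'}(b,\cdot)$ crosses downward at $q-1$.

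By $(*)$, the $2j$ coordinates obtained from the $j$ blocks are distinct, so they are all the coordinates. From now on let $J_l$ be the block with $1\in\{i,i'\}$. Again by $(*)$, every upward crossing in $J_l$ is within distance one of $p$, and every downward crossing in $J_l$ is within distance one of $q-1$.

If an interval $I_e$ contained an index $t$ with $p+2\le t\le q-2$, it would therefore contain all of $J_l$. This is impossible. So $P_t$ misses $y$ for all such $t$, which gives $q-p-3\le j$. Consequently

$$d_b-d_a\le(q-1)-(p+1)\le j+1.\tag{2}$$

If $i=1$, then $\theta_1(a,\cdot)$ increases and $d_a=-(j+2)a$. We have $\theta_1(a,p+1)>y_1\ge\theta_1(b,t_b)$ and $p+1<t_b$. The common colour gives $\theta_1(a,2)>\theta_1(a,1)>\theta_1(b,2)$. Hence $b<a$ and $d_b\ge-(j+2)b\ge d_a+j+2$.

If $i'=1$, then $\theta_1(b,\cdot)$ decreases and $d_b=(j+2)b$. We have $\theta_1(a,t_a)\le y_1<\theta_1(b,q-1)$ and $t_a<q-1$. The common colour gives $\theta_1(a,2)<\theta_1(b,3)<\theta_1(b,2)$. Hence $a<b$ and $d_a\le(j+2)a\le d_b-(j+2)$.

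Both cases contradict (2). $\square$

**Theorem 3.2** *For every even $Q$ there is a function $\Gamma$ such that the mixing version, with exactly solved covering problems, returns a representation $Rep\subseteq\mathcal Y_N$ with $|Rep|\le\frac Q2N^*$. It needs at most $\Gamma(N^*)\log M$ rounds and $\Gamma(N^*)(\log M)^{Q-1}$ lexicographic $\varepsilon$-constraint problems.*

**Proof:** Admissible sets have at most $jN^*$ points. Choose $s\ge m=j+1$ large enough for Proposition 3.5 for all $k\le N^*$. Let $T$ be the smallest integer exceeding $c_Qs^m(N^*)^j\lambda$.

If $T$ rounds are completed, Proposition 3.4 provides $s$ sets $R_{t_l}$, any $j+1$ of which together form a representation. So no outcome is missed by more than $j$ of them. Proposition 3.5 with $k=\max_{t\le T}|R_t|$ yields a representation that is admissible in round $T+1$. The subproblems are counted as in Theorem 3.1. $\square$

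## 4 Lower bounds

Put $\rho_3:=4/3$ and $\rho_Q:=\lfloor Q/2\rfloor$ for $Q\ge4$. We construct instances with many sets of $k$ points, each of which almost is a representation. Nevertheless, every representation needs nearly $\rho_Qk$ points.

### 4.1 Frames

Let $j\ge2$, and let $A\subseteq\mathbb Z_{\ge0}^{2j}$ be finite. A tuple $(a^1,\dots,a^j)$ of points of $A$ with componentwise maximum $v$ is a *frame* of $A$ if

- **(F1)** for $c\ne c'$, the point $a^c$ is strictly larger than $a^{c'}$ in coordinates $2c-1$ and $2c$;
- **(F2)** $a^1,\dots,a^j$ are the only points $a\in A$ with $a\leqq v$.

If the maxima of two frames satisfy $v\leqq v'$, then the frames have the same points by (F2), and so they coincide by (F1).

**Proposition 4.1** *For $j\ge2$ and $0<\gamma<1$ there is a finite nonempty set $A\subseteq\mathbb Z^{2j}_{\ge0}$ such that every $S\subseteq A$ with $|S|\ge\gamma|A|$ contains at least $j|A|$ frames of $A$.*

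**Proof:** *Types.* Choose $h\ge1$ with $\big(\frac{j-2}{j-1}\big)^h<\gamma/4$. The words in $\Omega:=[j-1]^h$ are called *types*. A *fork* is a list $\omega^1,\dots,\omega^{j-1}$ of types with a common prefix that is followed in $\omega^c$ by the letter $c$. In the prefix tree of a set without a fork, each node has at most $j-2$ children. Hence every set of at least $\gamma|\Omega|/4$ types contains a fork.

For $2\le c\le j-1$ put $\tau_c(\omega):=\sum_{p:\,\omega_p=c}2^{h-p}$. In a fork, $\tau_c(\omega^c)>\tau_c(\omega^{c'})$ for all $c'\ne c$.

*Construction.* Choose an integer $\kappa$ with $\gamma\kappa/4\ge j+j2^{|\Omega|}$. Put $p_0:=(\kappa!)^{-|\Omega|}$, and choose an integer $H$ with

$$(1-p_0/2)^{\gamma H/2}<2^{-(j+1)\kappa|\Omega|}.\tag{3}$$

A *row* consists of $|\Omega|$ objects, one of each type. Take $\kappa^H$ rows. Give the objects distinct nonnegative integer abscissas $\xi$, so that the rows occupy disjoint intervals. These rows form the initial *strip*.

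Repeat the following step $H$ times. Cut every strip into *windows* of $\kappa$ consecutive rows. Independently for each window and each type, distribute the $\kappa$ objects of that type among substrips $1,\dots,\kappa$ of the strip by a uniformly random bijection. The objects that a substrip receives from one window form a new row. The rows of a substrip again occupy disjoint intervals, and the substrips are the strips of the next step. Each step treats $\kappa^{H-1}$ windows in total.

The ordinate $\eta$ of an object is the number whose base-$\kappa$ digits, most significant first, are its successive substrip numbers minus one. Let $L$ bound all abscissas and ordinates. An object of type $\omega$ gives the point

$$\big(L-\xi,\ L-\eta,\ \tau_2(\omega),\tau_2(\omega),\ \dots,\ \tau_{j-1}(\omega),\tau_{j-1}(\omega),\ \xi,\ \eta\big).$$

These points form $A$, and $|A|=\kappa^H|\Omega|$.

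*Analysis.* Fix a set $S$ containing at least a fraction $\gamma$ of the objects. Consider one step, and condition on the earlier ones. In at least a fraction $\gamma/2$ of the windows, $S$ has density at least $\gamma/2$. In such a window, $S$ has density at least $\gamma/4$ in at least $\gamma\kappa/4$ rows. By the choice of $\kappa$, some $j$ of these rows lie among the first $\kappa-j$ rows of the window and meet $S$ in the same set of types. This set contains a fork. From the $j$ rows, left to right, select the objects $o_1,\dots,o_j\in S$ of types $\omega^1,\dots,\omega^{j-1},\omega^1$.

The window *succeeds* if each $o_c$ goes to substrip $c$, and all other objects of the first $\kappa-j$ rows go to substrips with numbers above $j$. This outcome is possible, since the last $j$ rows can fill the remaining places in substrips $1,\dots,j$. It therefore has probability at least $p_0$, independently of the other windows of the step.

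A success yields a frame. Both $\xi$ and $\eta$ increase strictly along $o_1,\dots,o_j$, which together with the fork gives (F1). An object whose point is $\leqq v$ has abscissa and ordinate between those of $o_1$ and $o_j$. By its ordinate, it belongs to the same strip and goes to one of the first $j$ substrips. By its abscissa, it lies in the first $\kappa-j$ rows of the window. So it is one of the $o_c$, which gives (F2).

Different successes yield different frames. The windows of one step are disjoint, and the step is determined as the first one that separates the objects of the frame.

Let $X$ be the total number of successes. Conditioning step by step gives $\mathbb E[2^{-X}]\le(1-p_0/2)^{\gamma H\kappa^{H-1}/2}$. By (3) this is less than $2^{-(j+1)|A|}$. Markov's inequality yields $\Pr[X<j|A|]<2^{-|A|}$. A union bound over all sets $S$ of objects completes the proof. $\square$

### 4.2 Hard instances

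Let $n\ge Q$. In every coordinate we use either the additive accuracy $\psi_i(s)=s+n+1$, or the relative accuracy with a fixed rational $\delta>0$. Put $\beta_0:=0$ in the first case and $\beta_0:=\lceil(n+1)/\delta\rceil$ in the second. In both cases $\psi_i$ is strictly increasing, and $\psi_i(s)\ge s+n+1$ for $s\ge\beta_0$.

Define $\beta_{e+1}:=\psi_i(\psi_i(\beta_e+n+1))+1$. For fixed $e$ we have $\beta_e=\mathcal O(n)$. For a nonnegative integer vector $a$ and a vector $\mu$ with entries in $\{0,\dots,n+1\}$, let $\langle a,\mu\rangle:=(\beta_{a_i}+\mu_i)_i$. The following facts are immediate.

- **(L1)** $\psi(\langle a,\mu\rangle)$ represents $\langle a',\mu'\rangle$ if and only if $a\leqq a'$ and $\mu_i\le\mu_i'$ whenever $a_i=a_i'$.
- **(L2)** $\psi(\langle a,\mu\rangle)$ represents $\psi(\langle a,\mu'\rangle)$.
- **(L3)** If $\langle a,\mu\rangle$ or $\psi(\langle a,\mu\rangle)$ represents $\langle a',\mu'\rangle$ or $\psi(\langle a',\mu'\rangle)$, then $a\leqq a'$.

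**Proposition 4.2** *Let $Q\ge3$ and $1\le\rho<\rho_Q$. There is an integer $k$ such that, for all $n\ge Q$ and either accuracy above, there are outcome sets $\mathcal Y_F\subseteq\mathcal Y_{[n]}$, $F\subseteq[n]$, with $M=\mathcal O(n)$ and the following properties.*

*a) Each point of $\mathcal Y_{[n]}$ lies in $\mathcal Y_{[n]\setminus\{t\}}$ for all but at most $Q$ values of $t$.*

*b) If $F\ne[n]$, then $N^*\le k$.*

*c) If $F=[n]$, then $\rho k<N^*\le Qk$.*

*The constant in $M=\mathcal O(n)$ depends on $Q$, $\rho$ and $\delta$.*

**Proof:** First let $Q\ge4$ and $j:=\lfloor Q/2\rfloor$. We use $2j$ criteria and append a constant one if $Q$ is odd. Choose $\gamma>0$ with $\rho<(1-\gamma)j$, take $A$ from Proposition 4.1, and put $k:=|A|$.

For $a\in A$ and $t\in[n]$ define the *centre*

$$r(a,t):=\psi\big(\langle a,\ (t+1,\ n+2-t,\ \dots,\ t+1,\ n+2-t)\rangle\big).$$

A *test point* is specified by a frame $(a^1,\dots,a^j)$ with maximum $v$, a permutation $\pi$ of $[j]$, and integers $0=u_0<u_1\le\dots\le u_j=n+1$. It is the point $\langle v,\mu\rangle$ with

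$$\mu_{2\pi(l)-1}=u_l,\qquad \mu_{2\pi(l)}=n+1-u_{l-1}\qquad(l\in[j]).$$

Its *cuts* are the at most $j-1$ values $u_l$ that lie in $[n]$. By (L1), (F1) and (F2), the centre $r(a,t)$ represents this test point if and only if

$$a=a^{\pi(l)}\ \text{ and }\ u_{l-1}<t<u_l\quad\text{for some }l.\tag{4}$$

By (L3), a test point represents no test point of another frame. In particular, different frames have no test point in common.

Let $\mathcal Y_F$ consist of all centres and all test points whose cuts lie in $F$. Then a) holds. By (L2) and (4), the set $\{r(a,t):a\in A\}$ represents all centres, and all test points for which $t$ is not a cut. Choosing $t\notin F$ proves b). Choosing $j$ distinct values of $t$ proves the upper bound in c).

Now let $Rep\subseteq\mathcal Y_{[n]}$ with $|Rep|<(1-\gamma)jk$. Put $T_a:=\{t:r(a,t)\in Rep\}$. More than $\gamma k$ points $a$ satisfy $|T_a|\le j-1$. These points contain at least $jk>|Rep|$ frames. So one such frame $(a^1,\dots,a^j)$ has no test point in $Rep$.

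We construct a test point of this frame that $Rep$ misses. Put $u_0:=0$. For $l=1,\dots,j$, let $\pi(l)$ be a not yet chosen index $c$ maximizing

$$\min\big(\{t\in T_{a^c}:t>u_{l-1}\}\cup\{n+1\}\big),$$

and let $u_l$ be this maximum. If $u_j\le n$, then $T_{a^{\pi(j)}}$ would meet each of the $j$ disjoint intervals $(u_{l-1},u_l]$, which is impossible. Hence $u_j=n+1$, and $\pi$ and $u$ define a test point. By (4), no centre in $Rep$ represents it. No test point in $Rep$ represents it either, since all of them belong to other frames. This proves c).

For $Q=3$ put $k:=3$, and let $\sigma(z_1,z_2,z_3):=(z_3,z_1,z_2)$. Let $\mathcal Y_F$ consist of the centres and test points

$$r(e,t):=\sigma^e\psi\big(\langle(1,2,0),(t+1,\,n+2-t,\,0)\rangle\big),\qquad z(e,u):=\sigma^e\langle(1,2,2),(u,\,n+1,\,n+1-u)\rangle,$$

where $e\in\mathbb Z/3\mathbb Z$, $t\in[n]$, and the cut $u$ ranges over $F$. By (L1), the centres representing $z(e,u)$ are the $r(e,t)$ with $t<u$ and the $r(e+1,t)$ with $t>u$. As before, a), b) and the upper bound in c) follow.

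By (L3), a representation contains a centre $r(e,t_e)$ for each $e$. Suppose that $F=[n]$ and that it contains nothing else. Representing $z(e,t_e)$ then requires $t_{e+1}>t_e$ for all three values of $e$, which is impossible. So $N^*\ge4>\rho k$. $\square$

### 4.3 Consequences for arbitrary algorithms

A *scalarized subproblem* is given by a set $\Phi\subseteq\mathcal Z$ and a total order on $\Phi$. Its answer is the first point of $\mathcal Y\cap\Phi$, or the statement that there is none. This covers weighted sums, Tchebycheff problems and $\varepsilon$-constraint problems with any fixed tie-breaking rule. It also allows arbitrary additional constraints on the criteria.

**Theorem 4.1** *Let $Q\ge3$ and $1\le\rho<\rho_Q$. Consider a possibly randomized algorithm that accesses $\mathcal Y$ only through scalarized subproblems. Suppose that on every instance, with probability at least $2/3$, it returns a representation with at most $\rho N^*$ points. Then for arbitrarily large $M$ it solves $\Omega(M)$ subproblems in expectation on some instance whose $N^*$ is bounded in terms of $Q$ and $\rho$. This holds for additive accuracy and for every fixed rational relative tolerance $\delta>0$. The implied constant depends on $Q$, $\rho$ and $\delta$.*

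**Proof:** Run the algorithm on $\mathcal Y_{[n]}$. Call $t$ *touched* if some answer lies outside $\mathcal Y_{[n]\setminus\{t\}}$. If $t$ is not touched, the run on $\mathcal Y_{[n]\setminus\{t\}}$ with the same random bits is identical.

On $\mathcal Y_{[n]}$ the output has more than $\rho k$ points with probability at least $2/3$. On $\mathcal Y_{[n]\setminus\{t\}}$ it has at most $\rho k$ points with probability at least $2/3$. So each $t$ is touched with probability at least $1/3$. One answer touches at most $Q$ values. The expected number of subproblems is therefore at least $n/(3Q)=\Omega(M)$. $\square$

The next theorem concerns algorithms that may also inspect a description of $\mathcal X$.

**Theorem 4.2** *Let $Q\ge3$ and $1\le\rho<\rho_Q$. There is a constant $k$ such that, for 0–1 linear programs with $Q$ linear criteria, it is $\Sigma_2^p$-hard to distinguish $N^*\le k$ from $\rho k<N^*\le Qk$. This holds for additive accuracy and for every fixed rational relative tolerance $\delta>0$.*

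**Proof:** Given a Boolean formula $\varphi(t,s)$, it is $\Sigma_2^p$-complete to decide whether some assignment $t$ makes $\varphi(t,s)$ false for all $s$ [19]. Identify the assignments $t$ with $[n]$, adding variables if $n<Q$. Let $F:=\{t:\varphi(t,s)\text{ is true for some }s\}$. The question is whether $F\ne[n]$.

Call a bit string valid if it describes a centre, or a test point together with a satisfying assignment $s$ for each of its cuts. The set $A$ is fixed and all numbers have $\mathcal O(\log n)$ bits. So a circuit of polynomial size checks validity and outputs the binary digits of the described point. Express its gates by linear inequalities in 0–1 variables, and require validity. The criteria are linear in the output bits, and the outcome set is $\mathcal Y_F$. Now apply Proposition 4.2. $\square$

With an NP oracle, the union version runs on such programs in time polynomial in the input length and $N^*$. By Theorem 4.2, no algorithm with these resources achieves a factor below $\rho_Q$, unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.

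## 5 Quality of the representation

We now review the four attributes of [9].

**Cardinality** Every $|R_t|$ is a lower bound on $N^*$, so each run certifies its own factor. The cardinality can also be prescribed instead of the accuracy.

**Corollary 5.1** *Given $N\ge1$, let $\Delta^*$ be the smallest additive tolerance attainable with at most $N$ points. At most $(\lfloor Q/2\rfloor+1)N$ nondominated points with additive tolerance at most $\Delta^*$ can be found by exactly solving a number of $\varepsilon$-constraint and covering problems polynomial in $N$ and $\log M$.*

**Proof:** For a given integer $\Delta$, run the union version and abort as soon as $|R_t|>N$. The bounds in the proof of Theorem 3.1 apply with $k=N$. An abort proves $\Delta<\Delta^*$, and the run for $\Delta=M$ does not abort. Bisection finds a value $\Delta$ whose run is completed, such that $\Delta=0$ or the run for $\Delta-1$ aborts. Then $\Delta\le\Delta^*$. $\square$

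**Accuracy** The boxes $B(r)$, $r\in Rep$, cover $\mathcal Y_N$ for the given $\psi$. The tolerance enters our bounds only through $N^*$. It may differ between the criteria, and it may be zero in some of them as in [10].

The two-sided $\ell_\infty$ coverage of [18] is the additive accuracy of the set $\{(y,(M,\dots,M)-y):y\in\mathcal Y_N\}$, which has $2Q$ criteria. Theorem 3.1 thus gives the factor $Q+1$ for that measure. In this case the subproblems optimize over the nondominated points in a box, and are no longer $\varepsilon$-constraint problems of the original instance.

**Error** All candidates are nondominated, so the error is zero.

**Cluster density** By Proposition 3.2, we may delete points from $Rep$ as long as the final set $D(G)$ stays represented. This needs no further subproblems. Afterwards, each remaining point is the only representative of some nondominated point.

## 6 Conclusion and Further Research

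For a fixed number of criteria, a nearly smallest representative system can be found from exact $\varepsilon$-constraint and covering problems without enumerating the nondominated set. If the number of subproblems must be polynomial in $N^*$ and $\log M$, the best factor lies between $\lfloor Q/2\rfloor$ and $\lfloor Q/2\rfloor+1$. If it must only be polylogarithmic in $M$ for each fixed $N^*$, the best factor is exactly $Q/2$ for every even $Q$.

Two gaps remain. For even $Q\ge4$ we do not know whether $Q/2$ can be attained with polynomial dependence on $N^*$, since Proposition 3.5 relies on Ramsey's theorem. For odd $Q$ the exact factor is open in both settings. For three criteria it lies between $4/3$ and $2$.

We have not tried to minimize the exponent in Theorem 3.1. The algorithm solves subproblems at all points of a product grid, and generating demands and candidates only when needed may reduce their number.
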